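# EXACT BACKWARD ERRORS FOR INEQUALITY CONSTRAINED LEAST SQUARES PROBLEMS BELOW A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the normwise backward error of an approximate solution to a least squares problem with any number of linear, quadratic and second-order cone inequality constraints, when the constraints are perturbed as well as the objective. Each matrix is perturbed together with its right-hand side in the Frobenius norm, and the largest weighted perturbation is minimized. We give a formula that is always a lower bound, can be evaluated in polynomial time, and is exact whenever its value lies below an explicit threshold. The threshold involves no condition number, and it is infinite for linear constraints. Its defining inequality is sharp: just beyond it, computing the backward error is NP-hard when the number of constraints is part of the input. For general second-order cone constraints in $n$ variables, no polynomial time algorithm approximates the backward error within a factor $2^{\mathrm{poly}(n)}$ unless P = NP. For the problem $\min_{\|d-Bx\|_2\le\alpha}\|b-Ax\|_2$, for which only upper bounds were known, we also show that the backward error is computable in polynomial time for every $\alpha\ge0$.

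*AMS subject classification:* 65F20, 65Y20, 90C25.

*Key words:* Constrained least squares problem, quadratic inequality constraint, second-order cone, backward error, hidden convexity, NP-hardness.

## 1 Introduction.

The backward error of a computed solution is the size of the smallest change to the data that makes it exact. If we can evaluate it, we can test a solver without knowing the true solution and without relying on auxiliary output such as Lagrange multipliers. Formulae are due to Rigal and Gaches [13] for linear systems and to Waldén, Karlson and Sun [14] for the unconstrained least squares problem. Hallman [9] recently expressed the latter as a maximum, over directions, of backward errors of problems in one variable.

Constraints make the question harder, because perturbing a constraint both moves the feasible set and turns its normals. Cox and Higham [4] obtained upper bounds for equality constraints by fixing the perturbation of the constraints in advance and optimizing the rest. Diao and Zhou [5] later gave linearized estimates for equality constrained problems. For least squares over a sphere, where the constraint matrix is the identity and is not perturbed, the bounds in [4] were followed by the optimal bound of Malyshev [10]. For the most general problem stated in [4],

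$$\text{LSQI}:\qquad \min_{\|d-Bx\|\le\alpha}\|b-Ax\|, \tag{1.1}$$

only upper bounds appear to be known [3], [4, Section 7]. Throughout, $\|\cdot\|$ is the vector 2-norm.

We consider the larger class

$$\text{LSC}:\qquad \min\|b-Ax\|\quad\text{subject to}\quad \|d_i-B_ix\|\le\alpha_i-c_i^Tx,\quad i=1\colon k, \tag{1.2}$$

where $A\in\mathbb R^{m\times n}$, $m\ge1$, and $B_i\in\mathbb R^{p_i\times n}$. A constraint with $p_i=0$ is a linear inequality. One with $p_i\ge1$ and $c_i$ held at zero is called a *ball constraint*. No rank assumption or constraint qualification is made. For the backward error defined in Section 2, in which the matrices and their right-hand sides are all perturbed, we prove the following.

1. Below the threshold (3.2), the backward error is given exactly by the formula (4.1), and it is characterized by a second-order cone program. The formula is always a lower bound and can be evaluated in polynomial time (Theorems 4.1 and 4.3).
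2. The main inequality in (3.2) cannot be weakened unless P = NP. For any fixed parameter values that violate it, with perturbations still too small to annihilate the constraint residuals, the problem with many ball constraints is NP-hard (Theorem 6.1). With general cone constraints the backward error is also NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$ (Theorem 6.2).
3. For the LSQI problem with a natural choice of weights, the formula is exact for relative errors below $\alpha/(4\|B\|_F\|y\|+\alpha)$, where $y\neq 0$ is the approximate solution. For a fixed number of ball constraints, the backward error is computable in polynomial time with no threshold (Theorem 5.2).

The case of linear constraints in the first result is close to work of Rada, Hladík and Garajová [12]. They test whether a point is optimal for some linear program with data in given intervals, and show that this is easy for inequality constraints and NP-hard for equality constraints. We use their device of scaling the perturbations by the multipliers; see also [2] for inverse linear optimization. For a quadratic constraint that device is not enough, because the gradient depends nonlinearly on the data. Our main step is to show that the perturbed gradients nevertheless generate a convex cone. This resembles the hidden convexity of trust region problems [1] and Polyak's theorem on images of small balls [11]. Polyak's radius depends on the conditioning of the map, whereas our threshold does not depend on the conditioning of $A$ or the $B_i$.

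Section 2 defines the backward error and relates it to the optimality conditions, and Section 3 parametrizes the perturbed gradients. The formula is derived in Section 4 and specialized to the LSQI problem in Section 5. Section 6 contains the hardness results.

## 2 Backward error and the optimality conditions.

Write $B_0=A$, $d_0=b$ and $p_0=m$, and call the data with index $i$ the $i$th *block*. A perturbation

$$\widetilde B_i=B_i+F_i,\quad \widetilde d_i=d_i+g_i\quad(i\ge0),\qquad \widetilde c_i=c_i+h_i,\quad\widetilde\alpha_i=\alpha_i+\delta_i\quad(i\ge1)$$

has *size at most* $\epsilon$ if, for every $i$,

$$\|[F_i\ \ \theta_ig_i]\|_F\le\epsilon\omega_i,\qquad \|h_i\|\le\epsilon\mu_i,\qquad|\delta_i|\le\epsilon\chi_i. \tag{2.1}$$

The weights satisfy $0<\theta_i,\omega_i<\infty$ and $\mu_i,\chi_i\ge0$, with $\mu_i,\chi_i>0$ if $p_i=0$. A ball constraint has $c_i=0$ and $\mu_i=0$. The backward error of $y\in\mathbb R^n$ is

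$$\beta(y)=\inf\{\,\epsilon: y\text{ solves (1.2) after a perturbation of size at most }\epsilon\,\}.$$

This combines the Frobenius norm of [14] with the maximum over blocks in [4, (4.7)]. For (1.1), replacing the maximum of the three weighted norms by their root sum of squares changes $\beta$ by a factor of at most $\sqrt3$.

Put

$$r_i=d_i-B_iy,\qquad \nu_i=(\|y\|^2+\theta_i^{-2})^{1/2},\qquad\rho_i=\|r_i\|/\nu_i.$$

We drop the index when discussing a single block. The change in the residual is $g-Fy=[F\ \ \theta g]\,[-y^T\ \ \theta^{-1}]^T$, which can be any vector of norm at most $\epsilon\omega\nu$. Hence $y$ can be made feasible by a perturbation of size at most $\epsilon$ if and only if

$$(\|r_i\|-\epsilon\omega_i\nu_i)_+\le\alpha_i-c_i^Ty+\epsilon(\mu_i\|y\|+\chi_i),\qquad i=1\colon k, \tag{2.2}$$

where $t_+=\max(t,0)$. Let $\beta_F$ be the least such $\epsilon\ge0$, or $\infty$ if there is none.

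Our first lemma gives the cost of prescribing both the residual and the gradient of a block.

LEMMA 2.1. *Let $p\ge1$, $\|u\|=1$, $s\in\mathbb R$ and $w\in\mathbb R^n$. Subject to $F^Tu=w$ and $\widetilde d-\widetilde By=su$, the minimum of $\|[F\ \ \theta g]\|_F^2$ is*

$$\rho^2-\frac{(u^Tr)^2}{\nu^2}+\|w\|^2+\theta^2(s-u^Tr+y^Tw)^2. \tag{2.3}$$

*With $P=I-uu^T$, it is attained by*

$$F=uw^T+\frac{Pry^T}{\nu^2},\qquad g=(s-u^Tr+y^Tw)u-\frac{Pr}{\theta^2\nu^2}. \tag{2.4}$$

PROOF. Split $[F\ \ \theta g]$ into its projections by $uu^T$ and $P$, which are orthogonal. The conditions fix $u^TF=w^T$ and $u^Tg=s-u^Tr+y^Tw$. The only condition on the second part is $P(g-Fy)=-Pr$, whose least solution has norm $\|Pr\|/\nu$ and is displayed in (2.4). □

Let $G=I+\theta^2yy^T$ and $\|x\|_G^2=x^TGx$. Since $Gy=\theta^2\nu^2y$, for any $w$ and any scalar $\tau$ we have

$$\|w\|^2+\theta^2(\tau+y^Tw)^2=\tau^2/\nu^2+\|w+\tau y/\nu^2\|_G^2. \tag{2.5}$$

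Thus (2.3) equals $\|su-r\|^2/\nu^2+\|\widehat w\|_G^2$, where $\widehat w=w+(s-u^Tr)y/\nu^2$.

We now collect the gradients at $y$ of the perturbed objectives and of the perturbed constraints that are active at $y$. Letting the perturbation range over those of size at most $\epsilon$, and $u$ over unit vectors, define

$$\begin{aligned}
Z_0(\epsilon)&=\{-\widetilde A^Tu:\ \widetilde b-\widetilde Ay=su\text{ for some }s\ge0\},\\
Z_i(\epsilon)&=\{\widetilde c_i-\widetilde B_i^Tu:\ \widetilde d_i-\widetilde B_iy=su,\ \ s=\widetilde\alpha_i-\widetilde c_i^Ty\ge0\}&&(i\ge1,\ p_i\ge1),\\
Z_i(\epsilon)&=\{\widetilde c_i:\ \widetilde\alpha_i=\widetilde c_i^Ty\}&&(p_i=0).
\end{aligned}$$

Each element is a subgradient at $y$ of the convex function $\|\widetilde b-\widetilde Ax\|$ or $\|\widetilde d_i-\widetilde B_ix\|+\widetilde c_i^Tx-\widetilde\alpha_i$, and it is the gradient unless the residual vanishes. The sets are compact and increase with $\epsilon$, and the graph of $\epsilon\mapsto Z_i(\epsilon)$ is closed. They also satisfy

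$$z\in Z_i(\epsilon)\ \Longrightarrow\ z+x\in Z_i(\epsilon+\Lambda\|x\|)\quad\text{for all }x\in\mathbb R^n. \tag{2.6}$$

Here $\Lambda$ is the largest of the numbers $\theta_i\nu_i/\omega_i$ for $p_i\ge1$ and $1/\mu_i$, $\|y\|/\chi_i$ for $p_i=0$. To see this, subtract $ux^T$ from $F$ and $(x^Ty)u$ from $g$ if $p\ge1$, and add $x$ to $h$ and $x^Ty$ to $\delta$ if $p=0$.

Consider the multiplier condition

$$\sum_{i\in I}\xi_iz_i=0\quad\text{for some }\ \emptyset\ne I\subseteq\{0,\dots,k\},\ \ \xi_i>0,\ \ z_i\in Z_i(\epsilon). \tag{2.7}$$

Each block contributes at most *one* vector, since it can be perturbed only once. This is the source of the nonconvexity.

LEMMA 2.2. (a) *If $\beta_F\le\epsilon$, and either $\epsilon\omega_0\ge\rho_0$ or (2.7) holds, then $\beta(y)\le\epsilon$.*

(b) *Suppose that $\epsilon\omega_0<\rho_0$, and that each constraint with $p_i\ge1$ is a ball constraint or has $\epsilon\omega_i<\rho_i$. If $\beta(y)\le\epsilon$, then $\beta_F\le\epsilon$ and (2.7) holds.*

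PROOF. (a) If $\epsilon\omega_0\ge\rho_0$, make $y$ feasible and make the residual of the objective zero. Otherwise perturb each block in $I$ so as to produce $z_i$, and perturb the other constraints so that $y$ satisfies them. If $0\in I$, then (2.7) is the Karush–Kuhn–Tucker condition for a convex problem, so $y$ is optimal. If $0\notin I$, choose $z_0\in Z_0(0)$, $j\in I$ and $t>0$, and replace $z_j$ by $z_j-tz_0/\xi_j$. By (2.6) we obtain (2.7) at level $\epsilon+O(t)$ with $\xi_0=t$. Now let $t\to0$.

(b) Clearly $\beta_F\le\beta(y)$. Take $\epsilon'>\epsilon$ so close to $\epsilon$ that the strict inequalities persist, and a perturbation of size at most $\epsilon'$ for which $y$ is optimal. The objective is differentiable at $y$. So is each active constraint, except for ball constraints with $\widetilde\alpha_i=0$, which are equations $\widetilde B_ix=\widetilde d_i$.

Apply the Fritz John conditions on the affine set defined by these equations. They show that a nontrivial nonnegative combination of the gradients equals a sum $\sum\widetilde B_i^T\lambda_i$ over the equations. For $\lambda_i\ne0$, the vector $-\widetilde B_i^T\lambda_i$ is a positive multiple of an element of $Z_i(\epsilon')$. So (2.7) holds at level $\epsilon'$. Normalize the multipliers to sum to 1, let $\epsilon'\to\epsilon$, and pass to a convergent subsequence. □

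Statements about running time refer to rational input and bit complexity. We shall use the following result, which is [7, Corollary 1.6] after adding squared slack variables and summing squares.

THEOREM 2.3. (Grigoriev and Pasechnik [7]) *For fixed $\ell$, solvability of a system of $\ell$ equations and weak inequalities of degree at most two, in any number of real unknowns, is decidable in polynomial time.*

## 3 Parametrizing the perturbed gradients.

Fix $\epsilon\ge0$ and a constraint with $p\ge1$, and write $\eta=\epsilon\omega$. For a pair $(\widetilde c,\widetilde\alpha)$ allowed by (2.1) with $s=\widetilde\alpha-\widetilde c^Ty\ge0$, define

$$\sigma=s/\nu,\qquad\gamma=\big(\|\widetilde c\|^2+\theta^2\widetilde\alpha^2-\sigma^2\big)^{1/2},\qquad\Delta=\eta^2-(\sigma-\rho)^2. \tag{3.1}$$

By (2.5) with $(w,\tau)=(\widetilde c,s)$, we have $\gamma=\|\widetilde c+sy/\nu^2\|_G$. The constraint can be made active with this pair precisely when $\Delta\ge0$.

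We call $\epsilon$ *subcritical* if, for every constraint with $p\ge1$ and every such pair with $\Delta\ge0$,

$$\eta<\rho\qquad\text{and}\qquad\Delta+\gamma\sqrt\Delta\le\sigma\rho. \tag{3.2}$$

If $\epsilon$ is subcritical then so is every smaller level. Linear constraints impose no condition, and neither do constraints that cannot be made active.

A simple sufficient condition for (3.2) is

$$2\eta M<\sigma^2,\qquad M=\big(\|\widetilde c\|^2+\theta^2\widetilde\alpha^2\big)^{1/2}. \tag{3.3}$$

Indeed $M^2=\gamma^2+\sigma^2$, so (3.3) gives $2\eta<\sigma\le M$ and hence $\rho\ge\sigma-\eta>\eta$. By the Cauchy–Schwarz inequality,

$$\Delta+\gamma\sqrt\Delta+\sigma|\sigma-\rho|\le\eta^2+\eta M<\sigma^2,$$

and $\sigma^2-\sigma|\sigma-\rho|\le\sigma\rho$.

Now let $\epsilon$ be subcritical and $\epsilon\omega_0<\rho_0$. To each block with $Z_i(\epsilon)\ne\emptyset$ we attach a convex cone $\mathcal K_i$ of tuples, and to each tuple an *output* $z$ that depends linearly on it.

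For a constraint with $p\ge1$, the cone consists of the tuples $(N,\lambda,w,h,\delta)$ such that

$$\|\lambda\|\le N,\qquad\|h\|\le\epsilon\mu N,\qquad|\delta|\le\epsilon\chi N, \tag{3.4}$$

$$\Big(\|w\|^2+\theta^2(S-L+y^Tw)^2+(\rho^2-\eta^2)N^2\Big)^{1/2}\le L/\nu, \tag{3.5}$$

where

$$L=r^T\lambda,\qquad S=N\alpha+\delta-(Nc+h)^Ty.$$

The output is $z=Nc+h-B^T\lambda-w$. Since $\eta<\rho$, (3.5) is a second-order cone constraint.

For the objective, the tuples are $(N,\lambda,w,S)$ with $S$ free. They satisfy $\|\lambda\|\le N$ and (3.5), and $z=-A^T\lambda-w$. For a linear constraint, the tuples are $(N,h,\delta)$ with $N\ge0$. They satisfy the last two conditions in (3.4) and $S=0$, and $z=Nc+h$.

In these systems $N$ plays the part of a multiplier and $\lambda$ stands for $Nu$. We have relaxed $\|\lambda\|=N$ to $\|\lambda\|\le N$. The next lemma shows that this loses nothing.

LEMMA 3.1. *Let $\epsilon$ be subcritical, $\epsilon\omega_0<\rho_0$ and $Z_i(\epsilon)\ne\emptyset$. Every element of $Z_i(\epsilon)$ is the output of a tuple in $\mathcal K_i$ with $N=1$. The output of any tuple in $\mathcal K_i$ is zero if $N=0$, and is a positive multiple of an element of $Z_i(\epsilon)$ if $N>0$.*

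PROOF. For linear constraints, and for $N=0$, the claims are immediate. Let $p\ge1$. By (2.5), the square of (3.5) is equivalent to

$$\|\widehat w\|_G^2+(\rho^2-\eta^2)N^2\le S(2L-S)/\nu^2,\qquad\widehat w=w+(S-L)y/\nu^2. \tag{3.6}$$

If $N>0$ the left-hand side is positive, so $S$ and $L$ are nonzero and have the same sign. For $N=\|\lambda\|=1$, the square of (3.5) says that the cost (2.3), with $u=\lambda$ and $s=S$, is at most $\eta^2$. By Lemma 2.1, $Z_i(\epsilon)$ is therefore exactly the set of outputs of tuples with $N=\|\lambda\|=1$.

It remains to take a tuple with $N=1$ and $\ell:=\|\lambda\|<1$, and to find another with the same output and $N=\ell$. Note that $\ell>0$ because $L>0$. For the objective we simply reduce $N$ to $\ell$.

For a constraint, put $\widetilde c=c+h$, $\widetilde\alpha=\alpha+\delta$ and $s=S>0$, and use the notation (3.1). Define

$$\kappa=\sigma^2+\rho^2-\eta^2=2\sigma\rho-\Delta>0,\qquad\varphi(t)=\big(t(2\sigma L/\nu-\kappa t)\big)^{1/2}.$$

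Then (3.6) reads $\|\widehat w\|_G\le\varphi(1)$. In particular $\varphi$ is real on $[0,1]$ and positive on $(0,1)$.

For $\ell\le t\le1$ we have $L/\nu\le\rho\ell\le\rho t$, and so $\varphi(t)^2\le\Delta t^2$. Thus $\Delta\ge0$ and (3.2) applies. For $\ell\le t<1$ it gives

$$\varphi(t)\varphi'(t)=\sigma L/\nu-\kappa t\le(\Delta-\sigma\rho)t\le-\gamma\sqrt\Delta\,t\le-\gamma\varphi(t).$$

Dividing by $\varphi(t)$ and integrating, we obtain

$$\varphi(\ell)\ge\varphi(1)+\gamma(1-\ell). \tag{3.7}$$

Now consider the tuple $(\ell,\lambda,w',\ell h,\ell\delta)$ with $w'=w-(1-\ell)\widetilde c$. It satisfies (3.4), and its output is

$$\ell\widetilde c-B^T\lambda-w'=\widetilde c-B^T\lambda-w,$$

as before. Its value of $S$ is $\ell s$, so for this tuple (3.6) reads $\|\widehat w'\|_G\le\varphi(\ell)$, where

$$\widehat w'=\widehat w-(1-\ell)(\widetilde c+sy/\nu^2).$$

The last vector in parentheses has $G$-norm $\gamma$. The required inequality therefore follows from (3.7) and the triangle inequality. □

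## 4 The LSC problem.

For a unit vector $v$, define

$$\beta_i(v)=\min\{\,\epsilon:\ z^Tv\ge0\text{ for some }z\in Z_i(\epsilon)\,\},$$

with $\min\emptyset=\infty$. Thus $\beta_0(v)$ is the least perturbation of the objective for which $v$ is not a descent direction. For $i\ge1$, $\beta_i(v)$ is the least perturbation of the $i$th constraint that makes it active at $y$ with nonnegative derivative along $v$. Each of these quantities concerns one block and one direction. Set

$$\beta^L(y)=\max\Big\{\beta_F,\ \ \sup_{\|v\|=1}\ \min_{0\le i\le k}\beta_i(v)\Big\}. \tag{4.1}$$

THEOREM 4.1. *For the LSC problem (1.2) we always have $\beta^L(y)\le\beta(y)$. If $\epsilon$ is subcritical, the following are equivalent:*

(i) $\beta(y)\le\epsilon$;

(ii) $\beta^L(y)\le\epsilon$;

(iii) *(2.2) holds, and either $\epsilon\omega_0\ge\rho_0$ or there are tuples in the cones $\mathcal K_i$, one for each $i$ with $Z_i(\epsilon)\ne\emptyset$, such that*

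$$\sum_iz_i=0,\qquad\sum_iN_i=1. \tag{4.2}$$

*In particular, $\beta(y)=\beta^L(y)$ whenever either of these numbers is subcritical. If all the constraints are linear, then $\beta(y)=\beta^L(y)$ without restriction.*

PROOF. Let $Z(\epsilon)=\bigcup_iZ_i(\epsilon)$. This set is compact, so the separation theorem gives

$$\sup_v\min_i\beta_i(v)\le\epsilon\iff\max_{z\in Z(\epsilon)}z^Tv\ge0\ \text{ for all }v\iff0\in\operatorname{conv}Z(\epsilon). \tag{4.3}$$

Suppose that $y$ is optimal after a perturbation of size at most $\epsilon$, where $\epsilon$ is arbitrary. Then $\beta_F\le\epsilon$. The derivative along $v$ of the perturbed objective, or of an active perturbed constraint, equals $z^Tv$ for some $z\in Z(\epsilon)$. This is true also for a zero residual, since $\|\widetilde Bv\|=\max_{\|u\|=1}(-u^T\widetilde Bv)$. If all these derivatives were negative, then $y+tv$ would be feasible and better than $y$ for small $t>0$. So (4.3) holds. This proves $\beta^L(y)\le\beta(y)$, and hence that (i) implies (ii).

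Assume (ii), and that $\epsilon\omega_0<\rho_0$. By (4.3), zero is a convex combination of elements of $Z(\epsilon)$. Represent each element by a tuple with $N=1$, using Lemma 3.1, and add the weighted tuples that belong to the same block. Since each $\mathcal K_i$ is a convex cone, we obtain (4.2). So (ii) implies (iii).

If (4.2) holds, then Lemma 3.1 gives (2.7) with $I=\{i:N_i>0\}$. So (iii) implies (i) by Lemma 2.2(a).

For the last assertions, if $\beta(y)$ is subcritical then so is $\beta^L(y)$, and we may take $\epsilon=\beta^L(y)$. With linear constraints every level is subcritical. □

The proof is constructive. From a solution of (4.2), Lemma 3.1 and (2.4) yield perturbations $[F_i\ \ \theta_ig_i]$ of rank at most two for the blocks with $N_i>0$. The remaining constraints are perturbed only to make $y$ feasible. If $N_0>0$ then $y$ solves the resulting problem, and if $N_0=0$ it does so after an arbitrarily small further perturbation. In the other direction, any unit vector $v$ certifies a lower bound.

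The terms in (4.1) can be made explicit.

LEMMA 4.2. *For $\|v\|=1$,*

$$\beta_0(v)=\frac1{2\omega_0}\Big(\|r_0/\nu_0+Av\|-\|r_0/\nu_0-Av\|\Big)_+. \tag{4.4}$$

*For a constraint with $p\ge1$, $\mu=\chi=0$ and $s=\alpha-c^Ty\ge0$, put $\widehat B=B+ry^T/\nu^2$ and $\widehat c=c+sy/\nu^2$. Then*

$$Z_i(\epsilon)=\big\{\,\widehat c-\widehat B^Tu-\widehat w:\ \|u\|=1,\ \ \|su-r\|^2/\nu^2+\|\widehat w\|_G^2\le\epsilon^2\omega^2\,\big\}, \tag{4.5}$$

$$\omega^2\beta_i(v)^2=\min_{\|u\|=1}\left\{\frac{\|su-r\|^2}{\nu^2}+\frac{(u^T\widehat Bv-\widehat c^Tv)_+^2}{1-(y^Tv)^2/\nu^2}\right\}. \tag{4.6}$$

PROOF. Let $H=[A\ \ \theta_0b]$, $\widehat y=[-y^T\ \ \theta_0^{-1}]^T/\nu_0$, $\widehat v=[v^T\ \ 0]^T$ and $x_\pm=\widehat y\pm\widehat v$. The vectors $x_\pm$ are nonzero and orthogonal, and $\|x_+\|^2+\|x_-\|^2=4$. The direction $v$ fails to be a descent direction for the perturbed matrix $\widetilde H$ exactly when $(\widetilde H\widehat y)^T\widetilde H\widehat v\le0$, that is, when $\|\widetilde Hx_+\|\le\|\widetilde Hx_-\|$.

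Suppose that $D=\|Hx_+\|-\|Hx_-\|>0$. By the Cauchy–Schwarz inequality, a perturbation $E$ changes $D$ by at most $\|Ex_+\|+\|Ex_-\|\le2\|E\|_F$. Conversely, shortening $Hx_+$ by $D\|x_+\|^2/4$ and lengthening $Hx_-$ by $D\|x_-\|^2/4$ reduces $D$ to zero at a cost of $\|E\|_F=D/2$. This proves (4.4).

Equation (4.5) follows from Lemma 2.1 and (2.5). Minimizing $\|\widehat w\|_G$ subject to $z^Tv\ge0$, and using $G^{-1}=I-yy^T/\nu^2$, gives (4.6). □

For $k=0$, (4.1) and (4.4) reduce to Hallman's formula [9, Theorem 4].

THEOREM 4.3. *The number $\beta^L(y)$ can be computed to absolute accuracy $\tau$, or found to be infinite, in time polynomial in the size of the input and $\log(1/\tau)$. Hence so can $\beta(y)$, whenever it is subcritical.*

PROOF. We obtain $\beta_F$ directly from (2.2). The second term of (4.1), say $\beta_D$, lies in $[0,\rho_0/\omega_0]$.

Fix a rational $\epsilon$, and let $\Phi(v)=\max_{z\in Z(\epsilon)}z^Tv$, which is a convex function. By Lemma 2.1, the existence of $z\in Z_i(\epsilon)$ with $z^Tv\ge t$ is expressed by a bounded number of quadratic conditions on $(u,s,w,h,\delta)$. Their coefficients are rational, because $\nu^2$ and $\rho^2$ are. Theorem 2.3 and bisection therefore evaluate $\Phi$ to any accuracy in polynomial time.

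A convex function given by such an evaluation procedure can be minimized over the unit ball, to any absolute accuracy, in polynomial time [8, Theorem 4.3.13]. So for any $\tau'>0$ we can certify one of the following:

- $\min\Phi<0$. Then $\beta_D>\epsilon$ by (4.3).
- $\min\Phi\ge-\tau'$. Then each unit vector $v$ has some $z\in Z(\epsilon)$ with $(z+\tau'v)^Tv\ge0$, and (2.6) gives $\beta_D\le\epsilon+\Lambda\tau'$.

Bisection on $\epsilon$, with $\Lambda\tau'\le\tau/2$, completes the proof. □

For practical computation, the natural method is bisection on the second-order cone system (4.2).

## 5 The LSQI problem.

For a ball constraint we have $M=\theta\widetilde\alpha$ and $\sigma=\widetilde\alpha/\nu$ in (3.3), and $\widetilde\alpha\ge\alpha-\epsilon\chi$. Theorem 4.1 thus takes the following form.

COROLLARY 5.1. *For the LSQI problem (1.1), let $\omega,\theta,\chi,\nu$ refer to the constraint, and put*

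$$\epsilon_*=\frac{\alpha}{2\omega\theta\nu^2+\chi}.$$

*If $\beta^L(y)<\epsilon_*$, then*

$$\beta(y)=\max\Big\{\beta_F,\ \sup_{\|v\|=1}\min\{\beta_0(v),\beta_1(v)\}\Big\}.$$

*Otherwise $\beta(y)\ge\epsilon_*$. For several ball constraints the same holds with the formula (4.1) and the least of their values $\epsilon_*$.*

For example, if $B$ and $y$ are nonzero, the weights $\omega=\|B\|_F$, $\theta=1/\|y\|$ and $\chi=\alpha$ give

$$\epsilon_*=\frac{\alpha}{4\|B\|_F\|y\|+\alpha}.$$

With these weights, the formula decides whether $y$ has backward error of the order of the unit roundoff, unless $\alpha$ is itself of the order of the rounding errors made in forming $By$. In that case the constraint is numerically an equation.

An example shows that the perturbations must be optimized together. Let $A=B=I_2$, take $\theta=\omega=1$ in both blocks, and let

$$y=\begin{bmatrix}-1\\0\end{bmatrix},\qquad d=\begin{bmatrix}\alpha-1\\0\end{bmatrix},\qquad b=\begin{bmatrix}-2\\\tau\end{bmatrix},\qquad\alpha>0,\quad0<\tau\le1.$$

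Here $y$ lies exactly on the boundary, so the strategy of first choosing the least perturbation that makes $y$ feasible leaves the constraint unchanged. The perturbed objective must then have zero derivative along the tangent $v=[0\ \ 1]^T$. By (4.4), this needs a perturbation of size at least $\tau/2$.

On the other hand, replacing $d$ by $y+\alpha[1\ \ {-\tau}]^T/\sqrt{1+\tau^2}$ makes $y$ optimal, so $\beta(y)\le\alpha\tau$. For $\alpha=\tau=10^{-8}$ the two-stage bound is at least $5\times10^{-9}$, while the backward error is at most $10^{-16}$. This is well below $\epsilon_*$ for $\chi=0$ or $\chi=\alpha$.

When there are few constraints the threshold can be removed, at the price of an algorithm of purely theoretical interest.

THEOREM 5.2. *Fix $k$. For problems with $k$ ball constraints and arbitrary radii $\alpha_i\ge0$, the inequality $\beta(y)\le\epsilon$ is decidable in polynomial time. In particular, the backward error for the LSQI problem can be computed to absolute accuracy $\tau$ in time polynomial in the size of the input and $\log(1/\tau)$, for every $\alpha\ge0$.*

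PROOF. We first test (2.2) and the inequality $\epsilon\omega_0\ge\rho_0$. By Lemma 2.2, it remains to decide (2.7) for each of the $2^{k+1}-1$ sets $I$. Use unknowns $(N_i,\lambda_i,w_i,S_i)$ for $i\in I$. By Lemma 2.1 and homogeneity, (2.7) is equivalent to the square of (3.5) for each $i\in I$, together with

$$N_i\ge1,\qquad\|\lambda_i\|^2=N_i^2,\qquad S_i\ge0,\qquad|S_i-\alpha_iN_i|\le\epsilon\chi_iN_i\ \ (i\ge1),$$

$$\Big\|\sum_{i\in I}(B_i^T\lambda_i+w_i)\Big\|^2=0.$$

These are $O(k)$ conditions of degree at most two with rational coefficients, so Theorem 2.3 applies. The last assertion follows by bisection, since $\beta(y)\le\max\{\beta_F,\rho_0/\omega_0\}$. □

## 6 Beyond the threshold.

We now show that the second inequality in (3.2) is not an artefact of the proof. Both reductions in this section are from the NP-complete problem PARTITION [6]: given positive integers $a_1,\dots,a_k$, decide whether $\sum a_i\varsigma_i=0$ for some signs $\varsigma_i=\pm1$. We write $W=\sum a_i$ and denote coordinate vectors by $e_j$.

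THEOREM 6.1. *Fix rational numbers $\alpha,\bar r,\epsilon>0$ and $\bar y\ge0$, and put*

$$\nu=\sqrt{1+\bar y^2},\qquad\sigma=\alpha/\nu,\qquad\rho=\bar r/\nu,\qquad\gamma=\sigma\bar y,\qquad\Delta=\epsilon^2-(\sigma-\rho)^2.$$

*Suppose that $\epsilon<\rho$, $\Delta\ge0$ and*

$$\Delta+\gamma\sqrt\Delta>\sigma\rho. \tag{6.1}$$

*Then deciding whether $\beta(y)\le\epsilon$ is NP-hard for problems in which $\|y\|=\bar y$, all $\theta_i=\omega_i=1$, and every constraint is a ball constraint with $p_i=2$, $\alpha_i=\alpha$, $\chi_i=0$ and $\|r_i\|=\bar r$.*

For these problems $\sigma$, $\gamma$ and $\Delta$ are the quantities in (3.1). If (6.1) fails, then $\epsilon$ is subcritical and Theorem 4.1 applies. When $y$ lies exactly on the boundaries and $\gamma>0$, the transition occurs at the positive root of $\epsilon^2+\gamma\epsilon=\rho^2$.

PROOF. All implied constants depend only on the four fixed numbers. Let $\kappa=2\sigma\rho-\Delta>0$ and

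$$\psi(t)=\gamma t+\big(t(2\sigma\rho-\kappa t)\big)^{1/2},\qquad0\le t\le2\sigma\rho/\kappa.$$

By (6.1), $\Delta>0$, so 1 is interior to this interval, and

$$\psi'(1)=\gamma+(\Delta-\sigma\rho)/\sqrt\Delta>0.$$

The function $\psi$ is a linear function plus the upper half of an ellipse. It therefore has an interior maximizer $t_*>1$, with value $\psi_*>\gamma t_*$, and

$$\psi(t)\le\psi_*-C_1(t-t_*)^2 \tag{6.2}$$

for a constant $C_1>0$. Put $x_*=(t_*^2-1)^{1/2}$.

*The instance.* Let $K=Ck^2W^2$, where $C$ is a sufficiently large integer constant. Choose a rational $T$ with

$$0\le k\psi_*-\nu T\le1/K.$$

This takes polynomial time, since $\psi_*$ and $\nu$ are fixed algebraic numbers. Index the $n=k+2$ variables by $0,\dots,k+1$, and set

$$y=\bar ye_0,\qquad r_i=[\bar r\ \ 0]^T,\qquad B_i=-K[e_i\ \ a_ie_{k+1}]^T-r_iy^T/\nu^2,\qquad d_i=r_i+B_iy,$$

$$q=Te_0+K(e_1+\dots+e_k),\qquad A=Kq^T,\qquad b=Ay+K.$$

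The data are rational. We have $\beta_F\le\epsilon$ because $\Delta\ge0$, and $\rho_0=K/\nu>\epsilon$. By Lemma 2.2, $\beta(y)\le\epsilon$ is equivalent to (2.7).

The set $Z_0(\epsilon)$ contains $-Kq$ and lies within distance $\epsilon$ of it. By (4.5), $Z_i(\epsilon)$ consists of the vectors

$$z_i=\frac\gamma\nu e_0+Ku_{i1}e_i+Ka_iu_{i2}e_{k+1}-\widehat w_i,\qquad\|u_i\|=1,\quad\|\widehat w_i\|_G^2\le2\sigma\rho u_{i1}-\kappa, \tag{6.3}$$

where $G=\operatorname{diag}(\nu^2,1,\dots,1)$. In particular $\|\widehat w_i\|\le\epsilon$ and $u_{i1}\ge\kappa/(2\sigma\rho)$.

*A partition gives (2.7).* Suppose that $\sum a_i\varsigma_i=0$. The number $\vartheta=\nu T/k-\gamma t_*$ lies in $[0,\psi_*-\gamma t_*]$ when $C$ is large. Hence

$$u_i=[1\ \ \varsigma_ix_*]^T/t_*,\qquad\widehat w_i=-\frac{\vartheta}{\nu t_*}e_0$$

are admissible in (6.3). They give $\sum t_*z_i=q$, which is (2.7) with $z_0=-Kq$ and $\xi_0=1/K$.

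*Condition (2.7) gives a partition.* Extend the multipliers by zero outside $I$. Put $\zeta=K\xi_0$, $L_i=\xi_iu_{i1}$ and $X_i=\xi_iu_{i2}$, so that $\xi_i=O(L_i)$. Components $1,\dots,k$ of (2.7) give

$$|L_j-\zeta|\le\frac\epsilon K\Big(\zeta+\sum_{i\ge1}\xi_i\Big),\qquad j=1\colon k.$$

Summing over $j$ and using $K\ge Ck$, we find that $\sum_{i\ge1}\xi_i=O(k\zeta)$. Hence $\zeta>0$, and we scale so that $\zeta=1$. These inequalities and component $k+1$ now give

$$L_j=1+O(k/K),\qquad\sum a_iX_i=O(k/K). \tag{6.4}$$

Put $t_i=1/u_{i1}$. Component 0 of (2.7) and the bound on $\widehat w_i$ in (6.3) yield

$$\nu T\le\sum_{i\ge1}\xi_i\Big(\gamma+\sqrt{2\sigma\rho u_{i1}-\kappa}\Big)+O(1/K)=\sum_{i\ge1}L_i\psi(t_i)+O(1/K).$$

By (6.2), (6.4) and the choice of $T$, it follows that $\sum(t_i-t_*)^2=O(k^2/K)$. Therefore

$$|X_i|=L_i(t_i^2-1)^{1/2}=x_*+O(k/\sqrt K).$$

Let $\varsigma_i$ be the sign of $X_i$. By (6.4),

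$$x_*\Big|\sum a_i\varsigma_i\Big|=O(kW/\sqrt K)=O(C^{-1/2}).$$

For large $C$, the integer $\sum a_i\varsigma_i$ must be zero. □

For general cone constraints, even the order of magnitude of the backward error is hard to find.

THEOREM 6.2. *For every polynomial $Q$, it is NP-hard to approximate $\beta(y)$ for the LSC problem within a factor $2^{Q(n)}$. This holds even if $y=0$ is feasible, every constraint has $p_i=2$, and all the weights in (2.1) equal 1.*

PROOF. Let $n=2k+1$, and let $\Gamma\ge1$ be any integer whose number of bits is polynomial in $k$. Put

$$\tau=\frac1{8\Gamma},\qquad(\phi_1,\phi_2)=\frac{(1-\tau^2,\ 2\tau)}{1+\tau^2},\qquad\alpha=\frac{\phi_2^2}{32kW},$$

so that $\phi_1^2+\phi_2^2=1$. Take $y=0$ and

$$B_i=-[e_i\ \ a_ie_n]^T,\qquad d_i=[\alpha\ \ 0]^T,\qquad c_i=e_{k+i},\qquad\alpha_i=\alpha,$$

$$q=\sum_{i=1}^k(\phi_1e_i+e_{k+i}),\qquad A=q^T,\qquad b=1.$$

We show that $\beta(y)\le\alpha/(4\Gamma)$ if a partition exists, and that $\beta(y)>\alpha/4$ otherwise. Since $\Gamma$ is arbitrary, the theorem follows.

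Given a partition, replace $d_i$ by $\alpha[\phi_1\ \ \varsigma_i\phi_2]^T$. This perturbation has size at most $2\alpha\tau=\alpha/(4\Gamma)$. All the constraints remain active, and their gradients sum to $q$. The gradient of the objective is $-q$, so $y$ is optimal.

Conversely, suppose that $\beta(y)\le\alpha/4$. Since $\rho_0=1$ and $\rho_i=\alpha$, Lemma 2.2(b) gives (2.7) at level $\alpha/4$. There $z_0$ is within $\alpha$ of $-q$, and $z_i$ is within $\alpha$ of $e_{k+i}+u_{i1}e_i+a_iu_{i2}e_n$ for a unit vector $u_i$. Define $L_i$ and $X_i$ as before, and put $R=\sum_{i\ge0}\xi_i$. The components of (2.7) give

$$|\xi_j-\xi_0|\le\alpha R,\qquad|L_j-\phi_1\xi_0|\le\alpha R,\qquad\Big|\sum a_iX_i\Big|\le\alpha R.$$

Summing the first inequality over $j$ and using $k\alpha\le1/2$, we obtain $R\le4k\xi_0$. So we may scale to $\xi_0=1$, and then all three bounds are at most

$$\vartheta:=4k\alpha=\phi_2^2/(8W).$$

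Since $X_j^2=\xi_j^2-L_j^2$, we have $|X_j^2-\phi_2^2|\le6\vartheta$, and hence $\big||X_j|-\phi_2\big|\le6\vartheta/\phi_2$. With $\varsigma_i$ the sign of $X_i$,

$$\phi_2\Big|\sum a_i\varsigma_i\Big|\le\vartheta+6\vartheta W/\phi_2\le\tfrac78\phi_2.$$

Thus $\sum a_i\varsigma_i=0$. □

## 7 Conclusions.

Below the threshold (3.2), the joint optimization of the perturbations to the objective and to any number of linear, quadratic and cone inequality constraints is a convex problem at each level. The backward error is then determined by feasibility and by a single direction, along which one of the blocks must be perturbed enough to stop a descent. Just beyond the threshold the problem with many constraints is NP-hard. For the LSQI problem of Cox and Higham, the backward error is given by a formula below $\epsilon_*$ and is computable in polynomial time in all cases.

Our results require finite $\theta_i$ and positive $\omega_i$, so they do not cover a matrix $B_i$ or a right-hand side $d_i$ that must be kept exact. We have not analysed the effect of rounding errors on the solution of (4.2), nor tested it numerically. It would also be useful to find a formula for the LSQI problem above $\epsilon_*$ that is more practical than Theorem 5.2.
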